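# Must the Scheduler Know the Latency? A Nested-Reflection Framework for Scheduling Real-Time Wireless Video Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An access point serves live video streams over unreliable links, and each client picks its own playback latency. We ask what a scheduler can promise if it never learns these choices. Give each client a finite or infinite menu of (latency, interrupt rate) pairs, and suppose that every combination of choices is feasible under a scheduler tuned to that combination. We prove that one latency-oblivious scheduler then honors all the menus at once, provided that an entry with interrupt rate $\delta$ is granted $O(\log(2/\delta))$ extra packets of latency.

The result holds in the packet-level model of Hsieh, Liu and Hou, with equally reliable links, at every load up to and including capacity. It uses no Brownian approximation. It also holds for observed Markov ON/OFF links when the whole network is the only bottleneck. A two-client example at critical load shows that no oblivious scheduler can avoid the logarithmic extra latency.

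## 1 Introduction

A viewer of live video trades freshness against smoothness. A longer playback latency leaves more time for retransmissions, so fewer packets miss their playback time. Hsieh, Liu and Hou [1] quantified this trade-off for clients sharing an access point (AP). Under a Brownian approximation, their weighted largest deficit (WLD) policy attains every vector of interrupt rates that is feasible for a given total latency. For this, the AP must assign latencies in proportion to the desired interrupt rates.

Latency, however, is usually set by the application, and the link scheduler may never see it. The scheduling rule of WLD suggests that this need not be an obstacle. Because it sends dummy packets and counts only acknowledgments, it runs in the same way whatever the latencies are. It therefore offers each client a whole curve of interrupt rate against latency, unaffected by the choices of the others. In heavy traffic these curves are the hyperbolas $\sigma_n^2/(2\ell)$, as they are in the later second-order theory of Guo et al. [2].

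We determine how far this feature of WLD can be pushed. Our contributions are as follows.

- We characterize, up to a logarithmic amount of latency, all families of curves that a latency-oblivious scheduler can offer. The only constraint is the pooling bound of [1], which also binds schedulers that know the latencies (Theorems 1 and 4). We assume either equally reliable links, or observed Markov ON/OFF links with a single bottleneck. The load may be anything up to capacity.
- We give a policy that attains these curves. It replaces the fixed proportions of WLD by shares in a nested family of two-sided reflections. At critical load it can give *every* client an exponentially small interrupt rate at infinitely many latencies (Example 2).
- We prove a matching lower bound. For a two-client network at critical load, we exhibit menus with rates of order $1/L$ that latency-aware schedulers can meet exactly. Every oblivious scheduler needs $\Omega(\log L)$ extra packets of latency for them (Theorem 5).

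The extra latency is of lower order when $\log(1/\delta)=o(\ell)$, as under the heavy-traffic law $\delta\asymp 1/\ell$. For rates exponentially small in $\ell$, our guarantee is only within a constant factor in latency.

Section 2 reviews related work, and Section 3 states the problem. Sections 4 and 5 develop the reflection framework. Section 6 presents the policy, Section 7 treats heavy traffic and the lower bound, and Section 8 concludes. The longer proofs are in the appendix.

## 2 Related Work

**Latency and interruption in live video.** The streaming model, the dummy packets and the pooling bound come from [1]. Guo et al. [2] extend the approach to Markov ON/OFF links and prescribed latencies. They describe each delivery process by its mean and temporal variance $\sigma_n^2$, and characterize the achievable pairs. They then approximate the heavy-traffic interrupt rate by $\sigma_n^2/(2\ell)$. Their policy, like WLD, divides the channel fluctuations in fixed proportions. We show that many more curves are achievable, and we bound the actual interrupt rates.

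**Real-time wireless scheduling.** Hou, Borkar and Kumar [3] and Hou and Singh [4] characterize timely throughput for known deadlines. Kruk et al. [5] analyze earliest-deadline-first service with reneging through a doubly reflected Brownian motion. These works use the deadlines to schedule. We know of no earlier comparison between deadline-aware and deadline-oblivious scheduling over whole families of latencies.

**Reflection, hysteresis and majorization.** Several of our tools have classical sources.

- The minimality of two-sided reflection (Lemma 1) is known from the theory of the play operator [6].
- Weighted sums of play operators are the Prandtl–Ishlinskii operators of hysteresis theory [7], and our targets are a discrete form of them.
- Representing all buffer sizes in one list resembles the stack algorithms of Mattson et al. [8].
- Theorem 2 is a relative of the Lorentz–Shimogaki decomposition [9] and of $K$-divisibility [10].
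- Our tracking proof adapts the multi-step drift argument of [2] to moving targets, and then follows Hajek [11].

We prove the versions that we need.

## 3 Model and Problem Formulation

### 3.1 Network Topology and Channel Model

One AP serves the clients $[N]=\{1,\dots,N\}$, where $N\ge2$. In slot $t=1,2,\dots$, a transmission to client $n$ succeeds if $n$ belongs to a random set $O_t$. The AP transmits to at most one client per slot, and $Y_n(t)\in\{0,1\}$ indicates a delivery to client $n$. We consider two models.

- **Basic model [1].** The sets are i.i.d., with $O_t=[N]$ with probability $p$ and $O_t=\emptyset$ otherwise. The AP learns the outcome from an acknowledgment. Since only one link is used per slot, this describes links of equal reliability $p$.
- **Fading model [2].** The set $O_t$ is a function of a finite irreducible aperiodic Markov chain, and the AP sees it before transmitting.

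For nonempty $S\subseteq[N]$, let $X_S(t)=\mathbf 1\{O_t\cap S\ne\emptyset\}$, with stationary mean $m_S$. Write $X=X_{[N]}$. By the Poisson equation of the chain, there is a $\kappa\ge1$ such that
$$\sum_{u\le t}X_S(u)=m_St+M_S(t)+r_S(t),\tag{1}$$
where $M_S$ is a martingale with increments bounded by $\kappa$, and $|r_S|\le\kappa$. The filtration $\mathcal F_t$ contains the whole system history. In the basic model, $m_S=p$ and $\kappa=1$.

### 3.2 The Model for Real-Time Video Streaming

Stream $n$ produces one packet every $1/\lambda_n$ slots, where $1/\lambda_n$ is an integer. Its playback times are indicated by $P_n(t)=\mathbf 1\{\lambda_nt\in\mathbb Z\}$. With a latency of $\ell$ packets, each packet is due $\ell/\lambda_n$ slots after it is produced.

When a stream is scheduled, its queue supplies the oldest unexpired undelivered packet, or a dummy packet if there is none. The client buffer starts empty and obeys
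$$B_n^\ell(t)=\big(\min\{B_n^\ell(t-1)+Y_n(t),\,\ell\}-P_n(t)\big)^+.$$
An *interruption* occurs when $P_n(t)=1$ and the minimum is zero. Let $D_n^\ell(t)$ count the interruptions up to slot $t$, and define the interrupt rate
$$\delta_n(\ell)=\limsup_{t\to\infty}D_n^\ell(t)/t.$$

Put $\lambda_S=\sum_{n\in S}\lambda_n$, $\lambda=\lambda_{[N]}$ and $\mu=m_{[N]}-\lambda$. We assume throughout that
$$\mu\ge0\qquad\text{and}\qquad g:=\min_{\emptyset\ne S\subsetneq[N]}(m_S-\lambda_S)-\mu>0.\tag{2}$$
Thus the network is not overloaded, and every proper subset of clients has more spare capacity than the whole. In the basic model $g=\min_n\lambda_n$, so (2) says only that $\lambda\le p$.

The symbols $K$, $C$ and $\gamma$ denote positive constants that depend only on $N$, $g$ and $\kappa$. The value of $K$ may change between occurrences. In the basic model these constants can be chosen to depend only on $\min_n\lambda_n$.

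### 3.3 Problem Formulation

A general policy is causal, may randomize, and may use the latencies and the buffer contents. A policy is *oblivious* if it uses only its channel observations and its own randomness. It does not see the latencies, the buffers, or which packets are dummies. Each stream's queue still discards its own expired packets.

Under an oblivious policy, one sequence $Y_n$ drives $B_n^\ell$ for every $\ell$. The policy therefore determines the whole curve $\delta_n(\cdot)$.

**Definition 1 (Menus).** A *menu* for client $n$ is a nonempty set $\mathcal L_n$ of nonnegative integers, with a promised rate $\Delta_n(\ell)\in(0,1]$ for each $\ell\in\mathcal L_n$. A *selection* is a vector $(\ell_1,\dots,\ell_N)\in\prod_n\mathcal L_n$.

- The menus are *separately feasible* if, for each selection, some policy achieves $\delta_n(\ell_n)\le\Delta_n(\ell_n)$ for all $n$ almost surely.
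- An oblivious policy *honors* an entry $\ell\in\mathcal L_n$ *with surcharge* $R$ if $\delta_n(\ell+R)\le\Delta_n(\ell)$ almost surely.

Our goal is to find the surcharge with which one oblivious policy can honor every entry of separately feasible menus.

## 4 Characterization of the Buffering and Playback Processes

Split each slot into *ticks* $0,1,\dots,N$. The delivery takes place in tick $0$, and the playback of client $n$ in tick $n$. A *path* is a real sequence indexed by ticks, and $z(t)$ denotes its value at the end of slot $t$.

Let $Z_n$ start at zero, rise by $Y_n(t)$ in tick $0$, and fall by $P_n(t)$ in tick $n$. Let $Z$ start at zero, rise by $X(t)$ in tick $0$, and fall by $P_n(t)$ in each tick $n\ge1$. Then $Z$ moves by at most one per tick and does not depend on the policy. The difference $Z-\sum_nZ_n$ is nondecreasing.

To *reflect* a path $z$ in $[0,h]$, start anywhere in $[0,h]$, add the increments of $z$, and return to the nearest point of $[0,h]$ after each tick. We call the upward corrections *losses* and the downward corrections *overflows*. Let $D_z^h(t)$ be the total loss up to slot $t$, and put $\rho_z(h)=\limsup_t D_z^h(t)/t$. The buffer $B_n^\ell$ is the reflection of $Z_n$ in $[0,\ell]$, so $\delta_n(\ell)=\rho_{Z_n}(\ell)$.

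**Lemma 1.** *Suppose that $z+D'-U'$ stays in an interval of length $h$, where $D'$ and $U'$ are nondecreasing and start at zero. Then $D_z^h\le D'+h$ at all times.*

*Proof.* Translate $z+D'-U'$ to a path $b'$ in $[0,h]$, and let $b$ be the reflection of $z$. We claim that $D_z^h-D'+(b'-b)^+$ never increases.

In a tick with a loss, $b$ ends at $0$, so $(b'-b)^+=b'-b$ afterwards. It has grown by at most the increment of $D'$ minus the loss. In a tick with an overflow, $b$ ends at $h$, so $(b'-b)^+=0$. In any other tick, $b'-b$ grows by at most the increment of $D'$. This proves the claim, and the initial value is at most $h$. ∎

Hence $\rho_z(h)$ is independent of the starting point and nonincreasing in $h$. It vanishes if $z$ stays in an interval of length $h$. Adding two reflections and applying Lemma 1 gives
$$\rho_{z+z'}(h+h')\le\rho_z(h)+\rho_{z'}(h').\tag{3}$$

The reflection of $Z$ in $[0,h]$ is a single buffer pooled among all clients. Its loss rate is our benchmark.

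**Lemma 2.** *The limit $d(h)=\lim_tD_Z^h(t)/t$ exists almost surely and is deterministic. It satisfies $d(0)=\lambda$, and $d(h)\le K/h$ for $h>0$.*

The proof is in Appendix A.1. The next statement is the pooling bound of [1, Theorem 2], in our notation.

**Theorem 1.** *Under any policy, $\sum_nD_n^{\ell_n}(t)\ge D_Z^H(t)-H$, where $H=\sum_n\ell_n$. Consequently, separately feasible menus satisfy*
$$\sum_n\Delta_n(\ell_n)\ \ge\ d\Big(\sum_n\ell_n\Big)\quad\text{for every selection.}\tag{P}$$

*Proof.* The total buffer content lies in $[0,H]$. It equals $Z+\sum_nD_n^{\ell_n}$ minus a nondecreasing path. Apply Lemma 1. ∎

## 5 The Nested-Reflection Framework

We now split $Z$ causally into $N$ target paths whose loss curves lie below given menus. Section 6 turns the targets into a schedule.

### 5.1 All Buffer Sizes at Once

Consider *cells* $k=1,2,\dots$, each either full ($F_k=1$) or empty ($F_k=0$). Initially the even cells are full.

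- When $Z$ rises, fill the lowest-numbered empty cell.
- When $Z$ falls, empty the lowest-numbered full cell.

Such cells always exist, because only finitely many cells have changed by any given time.

**Lemma 3.** *For each integer $h\ge0$, the path $B^h=\sum_{k\le h}F_k$ is a reflection of $Z$ in $[0,h]$. Its losses are the ticks in which a cell above $h$ is emptied. Hence cell $k$ is emptied at rate $a_k=d(k-1)-d(k)$, and $\sum_{k>h}a_k=d(h)$.*

*Proof.* A fall of $Z$ empties a cell above $h$ exactly when $B^h=0$, and otherwise lowers $B^h$ by one. A rise fills a cell above $h$ exactly when $B^h=h$, and otherwise raises $B^h$ by one. The rates follow from Lemma 2, which also gives $d(h)\to0$. ∎

### 5.2 Dividing the Cells Among the Clients

A *share matrix* $s=(s_{nk})$ has $s_{nk}\ge0$ and $\sum_ns_{nk}=1$ for every cell $k$. It defines the *targets*
$$T_n=\sum_ks_{nk}\big(F_k-F_k(0)\big),\qquad\text{so that}\qquad\sum_nT_n=Z.$$
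A buffer of size $\ell$ can absorb the movements of $\ell$ cells' worth of client $n$'s shares. The remaining shares cause losses. This leads to the definition
$$\Phi_n(s;\ell)=\inf\Big\{\sum_k(s_{nk}-x_k)\,a_k\ :\ 0\le x_k\le s_{nk},\ \sum_kx_k\le\ell\Big\}.$$

We use three properties of $\Phi_n$.

1. It is jointly convex in $(s,\ell)$, since the objective and constraints are linear in $(s,\ell,x)$.
2. For integer $\ell$, we have $\Phi_n(s;\ell)\le d(\ell)$. Take $x_k=s_{nk}\mathbf 1\{k\le\ell\}$.
3. We have $|\Phi_n(s;\ell)-\Phi_n(s';\ell)|\le\sum_ka_k|s_{nk}-s'_{nk}|$. Replace $x_k$ by $\min\{x_k,s'_{nk}\}$. Since $\sum_k a_k<\infty$, this makes $\Phi_n$ continuous in $s$ for the product topology.

**Lemma 4.** *Almost surely, $\rho_{T_n}(\ell)\le\Phi_n(s;\ell)$ for all $n$ and $\ell$.*

*Proof.* Fix an admissible $x$. Write $T_n$ as $\sum_kx_k(F_k-F_k(0))$ plus a remainder. The first path stays in an interval of length $\ell$. By Lemma 3, the remainder moves downward at rate at most $\sum_{k\le h}(s_{nk}-x_k)a_k+d(h)$, for every $h$. Let $h\to\infty$ and apply (3). ∎

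We first choose shares for a weighted sum of losses. Let $\nu_n$ be a finitely supported nonnegative measure on $\{0,1,\dots\}$, with total mass $|\nu_n|$. For $0\le u<|\nu_n|$, define its quantile
$$\ell_n(u)=\min\{\ell:\nu_n([0,\ell])>u\}.$$

**Lemma 5.** *Let $u^*=\min_n|\nu_n|$. Some share matrix satisfies*
$$\sum_n\sum_\ell\nu_n(\ell)\,\Phi_n(s;\ell)\le\int_0^{u^*}d\Big(\sum_n\ell_n(u)\Big)\,du.$$

*Proof.* We give each cell wholly to one client. A buffer of size $\ell$ will absorb that client's first $\ell$ cells, so we charge client $n$ the price $\nu_n([0,i-1])$ for its $i$-th cell. These prices are nondecreasing in $i$ and eventually equal $|\nu_n|$.

Hand out the cells in order, each to a client whose next price is lowest, until that price equals $u^*$. Give all remaining cells to one client of mass $u^*$. If $c_k$ is the price paid for cell $k$, the left side is at most $\sum_kc_ka_k$.

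The sequence $c_k$ is nondecreasing and bounded by $u^*$. For $u<u^*$, client $n$ has exactly $\ell_n(u)$ prices that are at most $u$. Thus $c_k>u$ exactly when $k>\sum_n\ell_n(u)$, and
$$\sum_kc_ka_k=\int_0^{u^*}\sum_{k:\,c_k>u}a_k\,du=\int_0^{u^*}d\Big(\sum_n\ell_n(u)\Big)du.\qquad∎$$

**Theorem 2.** *If the menus satisfy (P), then one share matrix satisfies $\Phi_n(s;\ell)\le\Delta_n(\ell)$ for all $n$ and all $\ell\in\mathcal L_n$.*

*Proof.* The share matrices form a compact convex set, and each inequality defines a closed subset. It therefore suffices to treat finite menus.

Consider the vectors that dominate $(\Phi_n(s;\ell))_{n,\,\ell\in\mathcal L_n}$ coordinatewise for some $s$. They form a closed convex set. If this set misses the vector of promises, separation gives weights $\nu_n(\ell)\ge0$, supported on the menus, such that
$$\sum_{n,\ell}\nu_n(\ell)\Phi_n(s;\ell)>\sum_{n,\ell}\nu_n(\ell)\Delta_n(\ell)\quad\text{for every }s.$$
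For $u<u^*$, the quantiles $\ell_n(u)$ form a selection. By Lemma 5 and (P), some $s$ makes the left side at most
$$\int_0^{u^*}\sum_n\Delta_n(\ell_n(u))\,du\le\sum_{n,\ell}\nu_n(\ell)\Delta_n(\ell).$$
This is a contradiction. ∎

## 6 A Latency-Oblivious Scheduling Policy

### 6.1 Scheduling Policy

> **Nested Largest Deficit Policy (NLD).** Fix a share matrix $s$.
> 1. Maintain the cells, the targets $T_n$, and the deficits $e_n=T_n-Z_n$.
> 2. In slot $t+1$, schedule the client with the largest $e_n(t)$, breaking ties by index. In the fading model, choose among the clients in $O_{t+1}$.

NLD uses every delivery opportunity, so $\sum_nZ_n=Z$ and $\sum_ne_n=0$. It can compute all these quantities from its channel observations, so it is oblivious.

**Remark 1.** For finite menus, put $\bar h=\sum_n\max\mathcal L_n$. Each matrix built in Lemma 5 has identical columns beyond $\bar h$. The proof of Theorem 2 can therefore be run within the matrices that have this property. NLD then needs to store only $\bar h$ cells, besides the deficits and the playback phases.

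### 6.2 Proof of Near-Optimality

The targets may fall faster than a client can consume packets, so exact tracking is impossible in general. The tracking error nevertheless has an exponential tail, uniformly over share matrices.

**Theorem 3.** *Under NLD with any share matrix, almost surely,*
$$\delta_n(\ell+2R)\le\Phi_n(s;\ell)+Ke^{-\gamma R}$$
*for all $n$ and all integers $\ell,R\ge0$.*

The proof is in Appendix A.2. Its main observation is that no group of targets can rise by more than $Z$ does within the same window. We can now prove the main result.

**Theorem 4.** *Assume (2). If the menus satisfy (P), and in particular if they are separately feasible, then NLD with one share matrix honors every entry $\ell\in\mathcal L_n$ of every menu with surcharge*
$$\big\lceil C\log\big(2/\Delta_n(\ell)\big)\big\rceil.$$

*Proof.* Take $s$ from Theorem 2. Fix an entry and write $\delta=\Delta_n(\ell)$. By Lemma 2, there is an integer $1\le J\le K/\delta$ with $d(J)\le\delta/2$. Then $\Phi_n(s;\ell+J)\le\delta/2$, and convexity gives
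$$\Phi_n(s;\ell+1)\le\Big(1-\frac1J\Big)\delta+\frac{\delta}{2J}=\delta-\frac{\delta}{2J}.$$
Choose $R=O(\log(2/\delta))$ so that the error term in Theorem 3 is at most $\delta/(2J)$. Then $\delta_n(\ell+1+2R)\le\delta$. ∎

### 6.3 Choosing the Shares: Examples

**Example 1 (Fixed proportions).** If $s_{nk}=\beta_n$ for all $k$, then $T_n=\beta_nZ$. These are the targets that WLD tracks. In the heavy-traffic approximation of [1] they give the curves $\beta_n^2p(1-p)/(2\ell)$.

**Example 2 (Every client beats the inverse-latency law).** Put $h_0=0$ and $h_{j+1}=2^{h_j}$. Give the cells in $(h_{j-1},h_j]$ to the client $n\equiv j\pmod N$. For such $j$, client $n$ can absorb all its cells up to $h_j$, and it owns none in $(h_j,h_{j+1}]$. Hence $\Phi_n(s;h_j)\le d(h_{j+1})$, and Theorem 3 gives
$$\delta_n(3h_j)\le K2^{-h_j}+Ke^{-\gamma h_j}.$$
Even at critical load, one oblivious policy thus gives every client an exponentially small interrupt rate at infinitely many latencies. No choice of the variances in the formula $\sigma_n^2/(2\ell)$ describes this behavior, since the second-order region of [2] requires some $\sigma_n>0$ whenever $X$ has positive temporal variance.

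**Example 3 (Random private latencies).** Suppose that client $n$ draws its latency from a known, finitely supported distribution $\nu_n$. By Theorem 1, every oblivious policy has
$$\sum_{n,\ell}\nu_n(\ell)\delta_n(\ell)=\int_0^1\sum_n\delta_n(\ell_n(u))\,du\ge\int_0^1d\Big(\sum_n\ell_n(u)\Big)du.$$
The shares of Lemma 5 attain this value within $NKe^{-\gamma R}$, after $2R$ packets are added to each latency. An oblivious scheduler must therefore pay for the case in which all clients sit at the same quantile, even if their choices are independent. Theorem 4 concerns promises that hold for every selection, and makes no claim about averages over selections.

## 7 Heavy-Traffic Results and a Matching Lower Bound

In this section we use the basic model with $\lambda=p<1$, and put $v=p(1-p)$. We write $\langle\cdot\rangle$ for the expected average over slots $1,\dots,t$. We omit terms that vanish as $t\to\infty$.

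For latencies with sum $H$, let $B$ be the total buffer content at the end of a slot. Let $I$ be the number of interruptions in that slot. Let $U$ indicate that $X=1$ but no video packet is delivered.

**Lemma 6.** *Under any policy,*
$$2H\langle I\rangle=v+2\langle IB\rangle+2\langle U(H-B)\rangle+O(\langle I\rangle),\tag{4}$$
*where the implied constant depends only on $N$. Moreover, there is an integer $K_0=K_0(N)$ such that $(h-K_0)\,d(h)\le v/2\le(h+K_0)\,d(h)$ for all integers $h\ge0$.*

*Proof.* Put $\tilde B(u)=B(u)-\sum_n(\lambda_nu-\lfloor\lambda_nu\rfloor)$. Then
$$\tilde B(u)-\big(I(u)-U(u)\big)=\tilde B(u-1)+X(u)-p.$$
Since $\tilde B$ is bounded, averaging gives $\langle I\rangle=\langle U\rangle$. Squaring and then averaging gives
$$2\langle(U-I)\tilde B\rangle+\langle(I-U)^2\rangle=v,$$
because $X(u)$ is independent of $\tilde B(u-1)$. Now use $|\tilde B-B|\le N$, $|I-U|\le N$ and $\langle UB\rangle=H\langle U\rangle-\langle U(H-B)\rangle$ to obtain (4).

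The same computation applies to the pooled buffer of size $h$. There $IB=0$ and $U(h-B)\le NU$, which proves the second claim. ∎

Condition (P) now takes an explicit form.

**Corollary 1.** *Separately feasible menus satisfy $(K_0+\sum_n\ell_n)\sum_n\Delta_n(\ell_n)\ge v/2$ for every selection. Conversely, suppose that*
$$\Big(\sum_n\ell_n\Big)\Big(\sum_n\Delta_n(\ell_n)\Big)\ge\frac v2\quad\text{for every selection.}$$
*Then NLD honors every entry with surcharge $K_0+\lceil C\log(2/\Delta_n(\ell))\rceil$.*

*Proof.* The first claim follows from Theorem 1 and Lemma 6. For the second, add $K_0$ to every listed latency. Lemma 6 then gives (P), and Theorem 4 applies. ∎

The logarithmic surcharge is not an artifact of NLD or of the pooling bound. Take $N=2$, $p=1/2$ and $\lambda_1=\lambda_2=1/4$, so that $d(h)=1/(8h)+O(h^{-2})$. For even $L$, let $\mathcal L_1=\{L,2L\}$ and $\mathcal L_2=\{L\}$, with promises
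$$\Delta_1(L)=\frac1{24L}+\frac{c_0}{L^2},\qquad\Delta_1(2L)=\Delta_2(L)=\frac1{48L}+\frac{c_0}{L^2}.\tag{5}$$

**Theorem 5.** *There are absolute constants $c_0,c>0$ such that the following hold for all sufficiently large even $L$.*

*(a) The menus (5) are separately feasible.*

*(b) If an oblivious policy honors all three entries with surcharge $R$, then $R\ge c\log L$.*

The proof is in Appendix A.3. It rests on a conflict between the two selections, in each of which the pooling bound is almost tight. By (4), neither selection can afford to interrupt one client while the other holds many packets.

Consider a moment when client 1 would be interrupted at latency $L$ but would be well supplied at latency $2L$. The first selection needs client 2's buffer to be nearly empty. The second needs it to be large enough to survive a burst of failures. No buffer level satisfies both needs unless $R$ is at least logarithmic.

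## 8 Conclusion

For the channel models considered here, hiding the playback latencies from the scheduler costs $O(\log(2/\delta))$ packets of latency for a promised interrupt rate $\delta$. This order is optimal in the worst case. Up to this surcharge, the pooling bound of [1] describes every family of latency–interruption curves that one scheduler can offer.

We have not determined whether a surcharge of lower order than the latency suffices for exponentially small interrupt rates. Links of unequal reliability whose states are not observed also remain open.

## Appendix

### A.1 Proof of Lemma 2

Cut time into blocks of $W$ slots, where $W$ is a multiple of all the periods $1/\lambda_n$. By Lemma 1, resetting the reflection to zero at the start of a block changes that block's loss by at most $h$. With these resets, each block's loss is a fixed function of its channel states, so the strong law for Markov chains applies.

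The upper and lower limits of $D_Z^h(t)/t$ therefore lie within $h/W$ of a constant. Letting $W\to\infty$ proves that a deterministic limit exists. For $h=0$, every playback is a loss, so $d(0)=\lambda$.

Put $M=M_{[N]}$. By (1), at every tick of slot $t$,
$$Z=M(t)+\mu t+r,\qquad |r|\le\kappa+N.\tag{6}$$
Since $\mu\ge0$, inequality (3) gives $d(h+2\kappa+2N)\le\rho_M(h)$.

Let $b$ be the reflection of $M$ in $[0,h]$. Write $\xi_t$ for the increment of $M$ in slot $t$, and $l_t$ for the loss in that slot. Then
$$(h-b(t-1)-\xi_t)^2\ge(h-b(t))^2+2h\,l_t.$$
Summing over slots yields
$$2hD_M^h(t)\le h^2+\kappa^2t-2\sum_{u\le t}(h-b(u-1))\xi_u.$$
The last sum is a martingale with bounded increments, so it is $o(t)$ almost surely. Thus $\rho_M(h)\le\kappa^2/(2h)$. Together with $d\le\lambda\le1$, this proves $d(h)\le K/h$. ∎

### A.2 Proof of Theorem 3

A subscript $S$ on $T$, $Z$ or another vector denotes the sum over $n\in S$.

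**Step 1: Targets rise no faster than $Z$.** We claim that, for every $S$ and all ticks $i\le j$,
$$T_S(j)-T_S(i)\le\max_{i\le i'\le j'\le j}\big(Z(j')-Z(i')\big).\tag{7}$$
In this step only, the arguments of paths are ticks.

The left side is at most the number $q$ of cells that are empty at $i$ and full at $j$. Suppose that $q>0$. Let $h$ be the highest such cell, and let $j'\in(i,j]$ be a tick in which it is filled. After that tick, cells $1,\dots,h$ are all full, so $B^h(j')\ge B^h(i)+q$.

Let $i'$ be the last tick in $[i,j']$ with $B^h(i')\le B^h(i)$. The reflection $B^h$ is positive on $(i',j']$, so it has no losses there. Hence $Z(j')-Z(i')\ge B^h(j')-B^h(i')\ge q$, which proves (7).

**Step 2: Negative drift.** In each tick the deficit vector $e$ moves by at most $2$ in $\ell^1$-norm. It therefore moves by at most $A=2(N+1)$ per slot.

Fix a window of $W$ slots after slot $t$, and put $\xi=e(t+W)-e(t)$. Label the clients so that $e_1(t)\ge\dots\ge e_N(t)$. Let $S_j=\{1,\dots,j\}$ and $G_j=e_j(t)-e_{j+1}(t)$. Since $\sum_n\xi_n=0$, summation by parts gives
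$$e(t)\cdot\xi=\sum_{j<N}G_j\,\xi_{S_j}.$$

Suppose that $G_j>AW$. Throughout the window, every client in $S_j$ then has a larger deficit than every other client. The group receives $X_{S_j}$ packets in each slot. By (1) and (2), the conditional mean increment of $Z_{S_j}$ is at least
$$(\mu+g)W-2\kappa-N.$$
By (6), (7) and Doob's inequality, the conditional mean increment of $T_{S_j}$ is at most
$$\mu W+4\kappa\sqrt W+2\kappa+2N.$$
Choose $W$, depending only on $N$, $g$ and $\kappa$, so that the first quantity exceeds the second by at least $1$. Then $\mathbb E[\xi_{S_j}\mid\mathcal F_t]\le-1$.

If instead $G_j\le AW$, then $G_j\xi_{S_j}\le(AW)^2\le-G_j+2(AW)^2$.

Put $V=\|e\|_2$. As the deficits sum to zero, $\sum_jG_j\ge\|e(t)\|_\infty\ge V(t)/\sqrt N$. Therefore
$$\mathbb E[e(t)\cdot\xi\mid\mathcal F_t]\le-V(t)/\sqrt N+K.$$
We also have $V(t+W)\le V(t)+(2e(t)\cdot\xi+\|\xi\|_2^2)/(2V(t))$ when $V(t)>0$. So $V$ has $W$-slot drift at most $-1/(2\sqrt N)$ whenever it exceeds a constant. Its $W$-slot increments are bounded by $AW$.

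**Step 3: Exponential occupation bound.** Put $E_i=\exp(\gamma V(iW))$. For sufficiently small $\gamma$, Step 2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E[E_{i+1}\mid\mathcal F_{iW}]\le\theta E_i+K,$$
where $\theta<1$ depends only on $N$, $g$ and $\kappa$. After decreasing $\gamma$, an inequality of the same form holds for $E_i^2$, so $\sup_i\mathbb E E_i^2<\infty$.

The martingale differences $E_{i+1}-\mathbb E[E_{i+1}\mid\mathcal F_{iW}]$ therefore average to zero almost surely. Summing the drift inequality shows that the running average of the $E_i$ has upper limit at most $K/(1-\theta)$.

A window in which some $|e_n|$ exceeds $R$ must start with $V>R-AW$. By Markov's inequality, such windows have upper frequency at most $Ke^{-\gamma R}$.

**Step 4: Interrupt rates.** Write $-e_n$ as its truncation to $[-R,R]$ plus a remainder. The remainder moves only in the windows just counted, by at most $AW$ in each. Hence $\rho_{-e_n}(2R)\le Ke^{-\gamma R}$. Since $Z_n=T_n-e_n$, inequality (3) and Lemma 4 finish the proof. ∎

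### A.3 Proof of Theorem 5

Both clients play a packet at the end of each *frame* of four slots. All implied constants below are absolute.

**Part (a).** Fix $\ell_1\in\{L,2L\}$ and $\ell_2=L$, and put $H=\ell_1+\ell_2$. For $i=1,2$, let $\pi_i$ serve the non-full buffer with the smaller content, breaking ties in favor of client $i$. It sends a dummy packet only when both buffers are full.

Under either policy, the state at frame boundaries is a finite Markov chain in which $(0,0)$ is reachable from every state. The interrupt rates are therefore deterministic limits.

*Balanced and skewed states.* We regard the two playbacks as simultaneous. Because $\ell_1\ge\ell_2$, we always have $B_2\le B_1$ under $\pi_1$, and $B_2\le B_1+1$ under $\pi_2$.

Call a state *balanced* if the favored client leads by $0$ or $1$, and *skewed* otherwise. In a skewed state $B_1>B_2$, so client 2 receives every success unless it is full. A balanced state can become skewed only while client 2 is full.

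Suppose that an interruption occurs in a skewed state. Then $B_2=0$, and client 2 has received every success since it was last full, say $j$ frames earlier. Thus $j\ge L$, and those $4j$ slots contained at most $j$ successes. By Hoeffding's inequality, the probability of this event at any given frame end is at most
$$\sum_{j\ge L}e^{-j/2}=O(e^{-L/2}).$$

*Total rate.* An interruption in a balanced state leaves both buffers empty. Hence $\langle IB\rangle=O(Le^{-L/2})$. Also $U(H-B)\le2U$. By (4), both policies have total interrupt rate $1/(8H)+O(L^{-2})$. For sufficiently large $c_0$, this is at most $\Delta_1(\ell_1)+\Delta_2(L)$ in both selections.

*Division between the clients.* The favored client is interrupted in a balanced state only if the frame starts at $(0,0)$ and has no success. Given that start, this has probability $1/16$. Given the same start, the other client is interrupted with probability $5/16$.

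So under $\pi_i$, client $i$ bears at most one sixth of the total rate, plus $O(e^{-L/2})$. For large $L$, this is less than $1/(48L)$, and hence less than its promise.

If $\pi_2$ also meets client 1's promise, use $\pi_2$. Otherwise, some convex combination of the two rate vectors meets client 1's promise with equality. The bound on the total shows that it meets client 2's promise too. Alternating the two policies over blocks of growing length realizes this combination almost surely.

**Part (b).** We may assume that $R\le L/100$. Put
$$h_0=L+R,\qquad h_1=3L/2+R,\qquad h_2=2L+R.$$
Let $I_n^h$ indicate an interruption of client $n$ at latency $h$. Because the policy is oblivious, these variables are all defined on the same run. By Fatou's lemma, the promises also bound the upper limits of the corresponding expected averages.

Apply (4) to the latency pairs $(h_0,h_0)$ and $(h_2,h_0)$. In both cases, (5) gives $2H\langle I\rangle-v\le O((R+1)/L)$. Hence, for an absolute constant $K_1$,
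$$\big\langle I_1^{h_0}B_2^{h_0}\big\rangle\le\frac{K_1(R+1)}L,\qquad\big\langle I_2^{h_0}B_1^{h_2}\big\rangle\le\frac{K_1(R+1)}L.\tag{8}$$

Call a slot *critical* if $I_1^{h_0}=1$ and $B_1^{h_2}\ge L/2$ at its end. We first show that critical slots are frequent. Theorem 1, applied to $(h_1,h_0)$, gives
$$\langle I_1^{h_1}\rangle-\langle I_1^{h_2}\rangle\ge d(h_1+h_0)-\Delta_2(L)-\Delta_1(2L)\ge\frac1{200L}\tag{9}$$
for large $L$. Here we used $h_1+h_0\le2.52L$ and $d(h)=1/(8h)+O(h^{-2})$.

Run the cell rule of Section 5.1 on the path $Z_1$, with cells $1,\dots,h_2$ initially empty. A step that finds no suitable cell changes nothing. As in Lemma 3, the first $h$ cells hold exactly $B_1^h$ packets for every $h\le h_2$. Let $G=B_1^{h_2}-B_1^{h_0}$, which is the number of full cells in $(h_0,h_2]$.

By (9), cells in $(h_1,h_2]$ are emptied with frequency at least $1/(200L)$, so they are filled at least that often. When one of them is filled, all lower cells are full. Each such filling therefore raises $G$ to a value above $L/2$.

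Upward and downward crossings of each level alternate. So $G$ also falls from values above $L/2$ with frequency at least $1/(200L)$. Each such fall is an interruption at latency $h_0$ that leaves $B_1^{h_2}\ge L/2$. Critical slots thus have frequency at least $1/(200L)$.

Set $J=\lceil400K_1(R+1)\rceil$. By the first inequality in (8), critical slots ending with $B_2^{h_0}\ge J$ have frequency at most $1/(400L)$. Hence critical slots ending with $B_2^{h_0}<J$ have frequency at least $1/(400L)$.

After any such slot $u$, the next $4J$ slots all fail with conditional probability $16^{-J}$. In that event client 2 is interrupted in slot $u+4J$, while $B_1^{h_2}\ge L/2-J$. If $J\le L/4$, the second inequality in (8) now gives
$$\frac1{400L}\cdot16^{-J}\cdot\frac L4\le\frac{K_1(R+1)}L\le\frac J{400L}.$$
Thus $L\le4J\,16^J$. This inequality also holds when $J>L/4$. Since $J=O(R+1)$, we conclude that $R\ge c\log L$ for all sufficiently large $L$. ∎
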